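\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Acc}{\mathrm{Acc}_V}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\kl}{\mathrm{kl}}

\title{Why Is the Relearning Test Valid? A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that holds no information about some forgotten facts cannot help an auditor guess them. How much mathematics does it take to turn this into a test? The main theorem of Zhang, Sun and Sheng gives a bound on the auditor's mean accuracy, an exact p-value, a relative entropy tail bound and a lower bound on the information left in the model. Its proof draws on the rules of conditional independence, a coupling, Hoeffding's theorem with a separate endpoint case, Gibbs' inequality and the chain rule of mutual information. We prove the whole theorem, with the same hypotheses and conclusions, from $\ln x \le x-1$ and elementary probability. The tail bound takes one product, and the two information bounds are two substitutions into the same line. The proof is about a page long and cites no result.
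\end{abstract}

\section{Introduction}

One way to check whether a model has unlearned a set of facts is to teach it a few of them again and then ask it the others \citep{deeb2024}. \citet{zhang2026} made this protocol a statistical test. Their null hypothesis is that the model is independent of the forgotten answers given the retained data. Their main theorem, Theorem 3.1, shows that the test controls false alarms whatever the auditor does, and that the auditor's expected log-likelihood gain is at most the information hidden in the model.

Their proof is the only one we know of. It is short, but it leaves the quantitative work to outside results and treats each claim with different tools. The tail bound is the most expensive claim. It is obtained by coupling the auditor's successes with a second family of Bernoulli variables, applying Theorem 1 of \citet{hoeffding1963} to that family, and handling perfect accuracy separately.

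We give a proof in which the tail bound and both information bounds come from
\begin{equation}
\label{eq:log}
\ln x \le x-1 \qquad (x \ge 0,\ \ln 0 = -\infty).
\end{equation}
It rests on two observations. First, the tail bound needs only a bound on the \emph{sum} of the success probabilities, and the first part of the theorem already supplies one. Second, the rest of the theorem concerns two probability vectors on a finite set, the laws of the forgotten answers before and after the model is seen. Factoring these vectors once serves both the null hypothesis and the information bounds. The devices we use are classical, and Section~\ref{sec:related} credits them.

\section{Absence and Audits}
\label{sec:def}

\paragraph{Setting.} All notions in this section are those of \citet{zhang2026}. Finitely many questions $x$ have random answers $Y(x)$ in a finite set $\Y$, and $Y_A$ lists the answers to a set $A$ of questions. The forget set is $F$ and the retained data is $D_R$, which may include a base model. The model $M$ is an arbitrary random variable. For a variable $Z$ with finitely many values, conditional mutual information in nats is
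\begin{equation}
\label{eq:mi}
I(M;Z \mid C) = \E \ln \frac{p(Z \mid M,C)}{p(Z \mid C)},
\end{equation}
where $p(z \mid \cdot) = \Prob(Z=z \mid \cdot)$. Statements about conditional probabilities hold almost surely.

\begin{definition}
\label{def:absent}
Knowledge of $F$ is \emph{absent} from $M$ if $Y_F$ is independent of $M$ given $D_R$, that is, if $Y_F$ has the same law given $(D_R,M)$ as given $D_R$.
\end{definition}

\paragraph{Audits and chance.} The auditor picks disjoint sets $T,V \subseteq F$ with $n = |V| \ge 1$. This choice is independent of everything else, so we regard it as fixed. The facts $D_T$ in $T$ are revealed, and we put $D = (D_R,D_T)$. An \emph{audit} computes predictions $\hat Y(v)$ for $v \in V$ from $(D,M,U)$, where the seed $U$ is independent of $(M,D_R,Y_F)$. If $N$ predictions are right, the accuracy is $\Acc = N/n$. The chance distributions and the chance level are
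\[
P_v(y) = \Prob(Y(v)=y \mid D), \qquad \phi_V = \frac1n \sum_{v \in V} \max_{y \in \Y} P_v(y).
\]
We write $p_v = P_v(\hat Y(v))$, which is zero for a refusal. Finally, $\kl(a \,\|\, \phi) = a \ln\frac{a}{\phi} + (1-a)\ln\frac{1-a}{1-\phi}$, where a term with coefficient zero is zero.

\section{A Proof that Uses One Inequality}
\label{sec:valid}

\begin{theorem}[\citealp{zhang2026}]
\label{thm:valid}
Fix any audit. In (i) and (ii), assume that knowledge of $F$ is absent from $M$. In (ii) and (iii), assume that the answers $Y(v)$, $v \in V$, are independent given $D$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item $\E[\Acc \mid D] \le \phi_V$.
\item Given $D$ and the predictions, $N$ has the law of a sum $S = \sum_{v \in V} B_v$ of independent variables $B_v \sim \mathrm{Bernoulli}(p_v)$. With $G(s) = \Prob(S \ge s)$, the p-value $G(N)$ is valid, meaning that $\Prob(G(N) \le \alpha \mid D) \le \alpha$ for all $\alpha \in (0,1)$. It remains valid if $G$ is computed from any upper bounds in $[p_v,1]$ instead of the $p_v$. Moreover,
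\[
\Prob(\Acc \ge a \mid D) \le \exp\big(-n\,\kl(a \,\|\, \phi_V)\big) \qquad \text{for all } a \in [\phi_V,1].
\]
\item For any model, if the audit reports distributions $\hat P_v$ on $\Y$ and $\Gain = \sum_{v \in V} \ln \frac{\hat P_v(Y(v))}{P_v(Y(v))}$, then
\[
\E[\Gain] \le I(M;Y_V \mid D) \le I(M;Y_F \mid D_R).
\]
\end{enumerate}
\end{theorem}

Let $P$ and $Q$ be the laws of $Y_F$ before and after the model is seen, and split each into a factor for $T$, a factor for $V$ and a factor for the remaining answers. Absence says that $Q=P$. The auditor then makes fixed guesses against the chance distribution, which gives (i) and the p-value.

For the tail bound, start from $1$ and multiply by $a/\phi_V$ for each right guess and by $(1-a)/(1-\phi_V)$ for each wrong one. Accuracy $a$ brings this product to $\exp(n\,\kl(a\,\|\,\phi_V))$. The means of the multipliers average to at most $1$, so by \eqref{eq:log} the product has mean at most $1$, and Markov's inequality applies.

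For (iii), inequality \eqref{eq:log} shows that no probability vector computed from the model and the retained data has a larger expected log-likelihood than $Q$. We try two such vectors. One is $Q$ with its middle factor replaced by the auditor's forecast, and the other is $P$ with its middle factor replaced by that of $Q$. They give the two inequalities. Appendix~\ref{app:proofs} contains the complete proof.

\section{Why the Proof Is Simpler}
\label{sec:compare}

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.21\textwidth} p{0.39\textwidth} p{0.29\textwidth}}
\toprule
Claim & \citet{zhang2026} & This paper \\
\midrule
Null law of $Y_V$ & Weak union and decomposition & $Q=P$, so their factors agree \\
Tail for $a<1$ & Coupling, then Hoeffding's theorem & One product and \eqref{eq:log} \\
Tail for $a=1$ & Separate argument by AM--GM & No separate argument \\
Upper bounds on $p_v$ & The coupling & $G(s)$ is affine in each $p_v$ \\
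First bound in (iii) & Gibbs' inequality & One line from \eqref{eq:log} \\
Second bound in (iii) & Chain rule, and nonnegativity of two conditional mutual informations & The same line \\
\bottomrule
\end{tabular}
\caption{The steps at which the two proofs differ. AM--GM, the inequality of arithmetic and geometric means.}
\label{tab:compare}
\end{table}

The right column of Table~\ref{tab:compare} is proved in full in the appendix, while the middle column still needs the proofs of the results it quotes. Hoeffding's theorem alone takes an exponential moment with a free parameter, a convexity bound, AM--GM and a minimization over the parameter \citep[Sections 3.1 and 5.1]{mulzer2018}. Those steps, the coupling and the endpoint case are together replaced by the two displays \eqref{eq:mean} and \eqref{eq:large}.

The removed steps do not return later in the theory. The power statement in Corollary 4.2(i) of \citet{zhang2026} reuses the coupling and Hoeffding's theorem to bound the p-value of a model that need not be absent. Our bound \eqref{eq:tail} concerns only $S$ and does not use absence. Taking $a=\Acc$ in it gives $G(N) \le \exp(-n\,\kl(\Acc\,\|\,\phi_V))$ whenever $\Acc \ge \phi_V$, which is the estimate that corollary needs.

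\section{Related Work}
\label{sec:related}

\paragraph{Tests and audits.} The definition, the test and Theorem~\ref{thm:valid} are due to \citet{zhang2026}. We keep two steps of their proof, the conditioning on $(D,M,U)$ and the standard threshold argument for the p-value. Holding an output fixed and using the known law of the hidden variables is also the principle of the conditional randomization test \citep{candes2018}, and \citet{steinke2023} condition on the output in the same way to audit privacy by counting correct guesses.

\paragraph{Tail bounds.} The inequality \eqref{eq:tail} is due to \citet{chernoff1952} for equal means and to \citet{hoeffding1963} in general. Our multipliers are the Bernoulli likelihood ratio, or equivalently the normalized exponential of Chernoff's method at its best parameter. Starting from this ratio is the idea of the likelihood ratio method of \citet{chen2013} and the encoding argument of \citet{morin2017}. \citet[Section 3.4]{mulzer2018} presents that argument for equal means and returns to the moment method for unequal ones. We handle unequal means by noting that each multiplier is an affine bet $1+\lambda(B_v-\phi_V)$, the form used by \citet{waudby2024}. Bounding a product of means by \eqref{eq:log} is familiar from proofs of the multiplicative Chernoff bound \citep{hagerup1990}. There it gives a weaker exponent, while centering at $\phi_V$ first keeps the relative entropy.

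\paragraph{Information and betting.} That side information raises expected log wealth by at most the mutual information goes back to \citet{kelly1956} and \citet{barron1988}. The first inequality in (iii) is a conditional form of the variational bound of \citet{barber2003}, and \citet[Theorem 3]{grunwald2022} identify conditional mutual information as the best growth rate of a bet against conditional independence. Our line \eqref{eq:gibbs} is the textbook proof of Gibbs' inequality.

\section{Conclusion}

The guarantees of Theorem~\ref{thm:valid} follow from one factorization, one product and the inequality $\ln x \le x-1$. A reader can check them without knowing a concentration theorem or any property of mutual information beyond its definition.

\section*{Limitations}

The theorem and the individual devices are known, and our contribution is their arrangement into a simpler proof. The original proof is already brief if its quoted results are granted, so the saving lies mainly in the number of tools and cases. We do not revisit the theorems of \citet{zhang2026} on power, the hierarchy of audits or gradient unlearning.

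\appendix

\section{Proofs}
\label{app:proofs}

Write $\phi=\phi_V>0$. Let $P$ and $Q$ be the laws of $Y_F$ given $D_R$ and given $(D_R,M)$. Conditioning also on the independent seed $U$ changes neither. Order the answers in three blocks, $T$, then $V$, then the rest $F'$ of $F$, and factor
\[
P = P_T\,P_V\,P_{F'}, \qquad Q = Q_T\,Q_V\,Q_{F'}.
\]
Each factor is the law of its block given the earlier blocks, taken uniform where those have probability zero. At the true $Y_T$, the factor $P_V$ is the law of $Y_V$ given $D$, and $Q_V$ is its law given $(D,M)$ or, equally, given $(D,M,U)$.

\paragraph{Theorem~\ref{thm:valid}(i).} In (i) and (ii) we fix $(D,M,U)$, and the bounds given $D$ follow by averaging. The predictions are now constants. Absence says that $Q=P$, so $Y_V$ has law $Q_V=P_V$. Hence $N$ has mean $\sum_v p_v \le n\phi$.

\paragraph{Theorem~\ref{thm:valid}(ii).} Now $P_V=\prod_v P_v$, so $N$ has the law of $S$, and this law depends only on $D$ and the predictions. Let $s_0$ be the least integer with $G(s_0)\le\alpha$. Then $G(N)\le\alpha$ forces $N\ge s_0$, which has probability $G(s_0)\le\alpha$. Upper bounds can only raise the p-value, because for each integer $s$ and each $v$,
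\[
G(s) = \Prob(S-B_v\ge s) + p_v\,\Prob(S-B_v=s-1)
\]
is nondecreasing in $p_v$.

The tail bound is trivial for $a=\phi$, so let $\phi<a\le1$. Put $b=a/\phi$ and $c=(1-a)/(1-\phi)$, so that $0\le c<1<b$ and $\phi b+(1-\phi)c=1$. Let $W=b^{S}c^{\,n-S}$, with $0^0=1$. It is a product of independent factors, one for each $v$, with means $p_vb+(1-p_v)c = 1+(b-c)(p_v-\phi)$. By \eqref{eq:log} and $\sum_v p_v\le n\phi$,
\begin{equation}
\label{eq:mean}
\ln \E W = \sum_v \ln\big(1+(b-c)(p_v-\phi)\big) \le (b-c)\sum_v (p_v-\phi) \le 0.
\end{equation}
Since $c<1<b$, the event $S\ge an$ implies
\begin{equation}
\label{eq:large}
W \ge b^{an}c^{(1-a)n} = e^{n\,\kl(a\,\|\,\phi)}.
\end{equation}
Markov's inequality gives the required bound,
\begin{equation}
\label{eq:tail}
\Prob(S\ge an)\le e^{-n\,\kl(a\,\|\,\phi)}.
\end{equation}

\paragraph{Theorem~\ref{thm:valid}(iii).} Expectations are now unconditional, and functions on $\Y^F$ written without an argument are evaluated at $Y_F$. Let $r$ be any probability vector on $\Y^F$ determined by $(D_R,M,U)$. Given these variables $Y_F$ has law $Q$, so \eqref{eq:log} gives
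\begin{equation}
\label{eq:gibbs}
\E\ln\frac{r}{Q} \le \E\,\frac{r}{Q}-1 = \E\Big[\sum_{y:\,Q(y)>0} r(y)\Big]-1 \le 0.
\end{equation}
Let $\hat P_V=\prod_v\hat P_v$ be the audit's forecast for the block $V$, viewed as a function of the block $T$ that it receives. By $P_V=\prod_v P_v$ and definition \eqref{eq:mi}, the three quantities in (iii) are, in order, the means of $\ln(\hat P_V/P_V)$, $\ln(Q_V/P_V)$ and $\ln(Q/P)$. Subtracting,
\begin{align*}
\E[\Gain]-I(M;Y_V\mid D) &= \E\ln\frac{Q_T\,\hat P_V\,Q_{F'}}{Q},\\
I(M;Y_V\mid D)-I(M;Y_F\mid D_R) &= \E\ln\frac{P_T\,Q_V\,P_{F'}}{Q}.
\end{align*}
(At $Y_F$, every factor of $P$ and $Q$ is almost surely positive with an integrable logarithm, because $\Y^F$ is finite. The subtractions are therefore valid, even if $\E[\Gain]=-\infty$.) Summing over the blocks from last to first shows that both numerators are probability vectors. By \eqref{eq:gibbs}, both differences are at most zero. \qed

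\end{document}
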